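# Not all adapted topologies are equal in the long run

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed finite horizon, the adapted Wasserstein distance, the symmetrized causal Wasserstein distance, the topologies of Hellwig and Aldous, and optimal stopping all lead to one topology on laws of processes. We ask whether this persists when the error per unit of time has to be small on all horizons at once.

We show that on finite-valued Bernoulli processes the five notions split into exactly three. Those of Hellwig, Aldous and optimal stopping reduce to Ornstein's $\bar d$-topology. For large enough alphabets, the symmetrized causal topology is strictly finer, and the adapted Wasserstein topology is strictly finer again. Both separations occur at one-sided functions of i.i.d. sequences. We also characterize the processes at which the symmetrized causal topology agrees with weak convergence plus convergence of entropy. This gives a causal version of the very weak Bernoulli property, strictly between the classical and the bicausal one.

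**Keywords:** causal optimal transport, adapted Wasserstein distance, optimal stopping, very weak Bernoulli processes, standard filtrations

## 1. Introduction

### 1.1. Outline

A stationary model is not tied to a particular horizon. If we replace it by a simpler one, say a Markov chain, we would like the error per unit of time to be small however long the model is used.

For a fixed horizon, Backhoff-Veraguas, Bartl, Beiglböck and Eder [2] showed that five ways of comparing processes together with their flow of information give the same topology. One of them, the symmetrized causal distance, was introduced in that paper. It asks that each process can be simulated online from the other, possibly through two unrelated couplings. The adapted Wasserstein distance asks for one coupling that does both jobs. Their equivalence rests on compactness and on the fact that a martingale which ends with its initial law is constant. This argument gives no control as the horizon grows.

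We determine what remains of the theorem of [2] uniformly in the horizon. In particular, we construct a finite-valued process which can simulate its Markov approximations online, and be simulated by them, at arbitrarily small cost per step, while every bicausal coupling has cost per step bounded away from zero.

### 1.2. Causal and adapted Wasserstein distances

Throughout, $\mathcal X$ is a finite alphabet, $x_s^t=(x_s,\dots,x_t)$, and $\rho$ is the Hamming distance on words. A coupling $(X,Y)$ of $\alpha,\beta\in\mathscr P(\mathcal X^N)$ is *causal* [9] if, for each $t$, $Y_1^t$ and $X$ are conditionally independent given $X_1^t$. It is *bicausal* if $(Y,X)$ is causal as well.

Minimizing $\mathbb E\rho(X,Y)$ over all, causal, or bicausal couplings gives $\mathcal W(\alpha,\beta)$, $\mathcal{CW}(\alpha,\beta)$ and $\mathcal{AW}(\alpha,\beta)$. We put
$$\mathcal{CW}^*(\alpha,\beta)=\mathcal{CW}(\beta,\alpha),\qquad \mathcal{SCW}=\max(\mathcal{CW},\mathcal{CW}^*).$$
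Thus $\mathcal W\le\mathcal{SCW}\le\mathcal{AW}$. For the discrete metric on $\mathcal X$, the distances of order $p$ are the $p$-th roots of these.

### 1.3. Hellwig, Aldous and optimal stopping

To speak of uniformity we need metrics for the other three topologies. We build them from Wasserstein distances, as in [2]. Let
$$w_t=\rho(X_1^t,Y_1^t)+\mathcal W\big(\mathscr L(X_{t+1}^N\mid X_1^t),\ \mathscr L(Y_{t+1}^N\mid Y_1^t)\big),\qquad 0\le t\le N.$$
This is the Wasserstein distance between the two prediction processes at time $t$. The information topology and the extended weak topology are metrized by
$$\mathcal{IW}(\alpha,\beta)=\max_t\,\inf\mathbb E\,w_t,\qquad \mathcal{EW}(\alpha,\beta)=\inf\mathbb E\max_t w_t,$$
where the infima run over all couplings. For optimal stopping, set
$$\mathcal{OS}(\alpha,\beta)=\sup_L|v^L(\alpha)-v^L(\beta)|,\qquad v^L(\alpha)=\min_\tau\mathbb E^\alpha L_\tau(X_1^\tau).$$
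Here $\tau$ ranges over stopping times with values in $\{1,\dots,N\}$, and $L$ over families of $1$-Lipschitz functions $L_t:\mathcal X^t\to\mathbb R$.

Clearly $\mathcal W\le\mathcal{IW}\le\mathcal{EW}$. Moreover $\mathcal W\le\mathcal{OS}\le\mathcal{AW}$. The first inequality follows from Kantorovich–Rubinstein duality by taking $L_t$ large for $t<N$, and the second is [2, Lemma 7.1].

### 1.4. Uniformity in the horizon

For a stationary law $\mu$ on $\mathcal X^{\mathbb Z}$, let $\mu^N$ be the law of $X_1^N$ and $h(\mu)$ the entropy rate. For each distance $D$ above define
$$\overline D(\mu,\nu)=\sup_{N\ge1}\frac1N D(\mu^N,\nu^N).$$
By superadditivity, $\overline{\mathcal W}$ is Ornstein's distance $\bar d$. We say that $\nu_j\to\mu$ *weakly and in entropy* if $\nu_j\to\mu$ weakly and $h(\nu_j)\to h(\mu)$. Convergence in $\bar d$ implies this, by Fano's inequality.

A process is *Bernoulli* if it is a stationary coding of an i.i.d. sequence $U$. It is a *one-sided function* of $U$ if $X_t=f(\dots,U_{t-1},U_t)$. A *positive Markov chain* is a stationary Markov chain of some finite order whose transition probabilities are all positive. Such chains are Bernoulli [16, Chapter IV].

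### 1.5. Main result

**Theorem 1.1.**

(1) *Let $\mu$ be Bernoulli, let $\nu_j$ be stationary, and let $D$ be one of $\mathcal W,\mathcal{IW},\mathcal{EW},\mathcal{OS}$. Then $\overline D(\nu_j,\mu)\to0$ if and only if $\nu_j\to\mu$ weakly and in entropy.*

*If $|\mathcal X|\ge2^{15}$, there are laws $\mu_{\rm I}$ and $\mu_{\rm II}$ of one-sided functions of i.i.d. sequences with the following properties.*

(2) *Every sequence converging to $\mu_{\rm I}$ weakly and in entropy converges in $\overline{\mathcal{SCW}}$. However, every positive Markov chain $\kappa$ satisfies*
$$\liminf_N\tfrac1N\mathcal{AW}(\mu_{\rm I}^N,\kappa^N)\ge\tfrac13 .$$

(3) *Every positive Markov chain $\kappa$ satisfies*
$$\liminf_N\tfrac1N\mathcal{SCW}(\mu_{\rm II}^N,\kappa^N)\ge\tfrac13 .$$

*Consequently, for such alphabets, the induced topologies on Bernoulli processes satisfy*
$$\tau_{\bar d}=\tau_{\overline{\mathcal{IW}}}=\tau_{\overline{\mathcal{EW}}}=\tau_{\overline{\mathcal{OS}}}\ \subsetneq\ \tau_{\overline{\mathcal{SCW}}}\ \subsetneq\ \tau_{\overline{\mathcal{AW}}}.$$

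We have not tried to minimize the alphabet, and we do not compare the first four topologies at processes that are not Bernoulli.

#### 1.5.1. A criterion

Let $\mu_x^n$ be the law of $X_1^n$ given the infinite past $X_{\le0}=x$. The quantity
$$\Gamma_n^D(\mu)=\frac1n\iint D(\mu_x^n,\mu_{x'}^n)\,\mu(dx)\,\mu(dx')$$
measures how well two independent pasts can be forgotten. By symmetry, $\Gamma_n^{\mathcal{CW}}\le\Gamma_n^{\mathcal{SCW}}\le2\Gamma_n^{\mathcal{CW}}$. The condition $\Gamma_n^{\mathcal W}(\mu)\to0$ is the very weak Bernoulli property. It holds exactly when $\mu$ is Bernoulli [13, 14, 16].

**Theorem 1.2.** *Let $\mu$ be stationary and $D\in\{\mathcal W,\mathcal{SCW},\mathcal{AW}\}$. The following are equivalent.*

(1) *Every sequence converging to $\mu$ weakly and in entropy converges in $\overline D$.*

(2) *$\mu$ is a $\overline D$-limit of positive Markov chains.*

(3) *$\Gamma_n^D(\mu)\to0$.*

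For $D=\mathcal W$ this is classical. By Theorem 1.1, the three choices of $D$ give three different classes of processes.

#### 1.5.2. Sequential decisions

A *multistage problem* consists of a finite action set $B$ and a cost $C:\mathcal X^N\times B^N\to\mathbb R$ that is $1$-Lipschitz in its first argument. Its value $v^C(\alpha)$ is the least expected cost over adapted strategies.

**Corollary 1.3.** *Let positive Markov chains $\kappa_j$ converge to $\mu$ weakly and in entropy. There are numbers $\varepsilon_j\to0$ for which the following holds.*

(1) *If $\mu=\mu_{\rm II}$, all optimal stopping values of Section 1.3 under $\mu^N$ and $\kappa_j^N$ differ by at most $\varepsilon_jN$, for every $N$. Yet for each $j$ and all large $N$, the values of some multistage problem differ by at least $N/4$.*

(2) *If $\mu=\mu_{\rm I}$, the values of all multistage problems differ by at most $\varepsilon_jN$, for every $N$. Yet $\mathcal{AW}(\mu^N,\kappa_j^N)\ge N/4$ for each $j$ and all large $N$.*

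### 1.6. Further remarks on related work

#### 1.6.1. Adapted transport

Pammer [15] extended the equality of the $\mathcal{SCW}$- and $\mathcal{AW}$-topologies to general filtrations on a fixed horizon. Bartl, Beiglböck, Pammer, Schrott and Zhang [4] proved it in continuous time for distances that allow small time shifts. They also observed that it fails there for the strict distances. Our separation takes place in discrete time, on a finite alphabet, where all the topologies agree with the weak topology on every single horizon. Long-run transport between Markov chains is studied in [12].

#### 1.6.2. Ergodic theory

Theorem 1.2 follows the pattern of Ornstein's theory. For endomorphisms that are uniformly $p$-to-one, Hoffman and Rudolph [7] developed the bicausal version, under the names *tree finitely determined* and *tree very weak Bernoulli*. In [8] they constructed a Bernoulli system whose filtration is not standard in the sense of Vershik [17]. These works already separate the classical and the bicausal notions in that setting. The new points here are the causal notion in between and its separation from both.

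Our lower bound passes a disagreement down through infinitely many scales, as in the known examples of non-standard filtrations [6, 17]. Each step uses the fact that randomness revealed at different times cannot be matched bicausally. A recent finite-horizon form of this fact is the address lemma in [5].

## 2. Preparations

Section 3 proves Theorem 1.2, and Section 4 proves part (1) of Theorem 1.1. In Section 5 we construct $\mu_{\rm I}$ and $\mu_{\rm II}$. Section 6 establishes parts (2) and (3).

### 2.1. Notation

We write $\|\cdot\|$ for total variation distance, $H$ for entropy and $\mathrm{KL}$ for relative entropy. For a finite word $w$, $\nu_w^n$ is the law under $\nu$ of the $n$ letters following $w$. Let $\mathscr D=\{\mathcal W,\mathcal{CW},\mathcal{CW}^*,\mathcal{AW}\}$.

We use the following standard facts [3, 15]. A coupling is causal if and only if
$$\mathscr L(X_{t+1}\mid X_1^t,Y_1^t)=\mathscr L(X_{t+1}\mid X_1^t)\quad\text{for all }t<N.\tag{2.1}$$
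Each $D\in\mathscr D$ satisfies the triangle inequality, by gluing. For a fixed first marginal, causality is a linear constraint, so $\mathcal{CW}(\alpha,\cdot)$ is convex. Optimal couplings exist and can be chosen measurably in the marginals.

### 2.2. Three estimates

For $\lambda\in\mathscr P(\mathcal X^n)$, let $\lambda_M$ be the law of the first $M$ letters of a concatenation of independent blocks with law $\lambda$. Part (3) of the next lemma is Marton's coupling argument [10].

**Lemma 2.1.**

(1) *For $\alpha,\beta\in\mathscr P(\mathcal X^n)$ we have $\mathcal{AW}(\alpha,\beta)\le2n^2\|\alpha-\beta\|$.*

(2) *For $D\in\mathscr D$, $\alpha\in\mathscr P(\mathcal X^M)$ and $\lambda\in\mathscr P(\mathcal X^n)$,*
$$D(\alpha,\lambda_M)\le n+\sum_{i=0}^{\lfloor M/n\rfloor-1}\mathbb E^\alpha D\big(\mathscr L(X_{in+1}^{in+n}\mid X_1^{in}),\lambda\big).$$

(3) *For every positive Markov chain $\kappa$ there is $C$ such that $\mathcal{AW}(\beta,\kappa^n)\le C\sqrt{n\,\mathrm{KL}(\beta|\kappa^n)}$ for all $n$ and $\beta$.*

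*Proof.* (1) At each step use a maximal coupling of the two conditional laws of the next letter. This is bicausal by (2.1). The first disagreement occurs at time $t$ with probability at most
$$\sum_{w\in\mathcal X^{t-1}}\alpha(w)\,\|\alpha(\cdot|w)-\beta(\cdot|w)\|\le2\|\alpha-\beta\|.$$
Sum over $t$ and bound the cost by $n$.

(2) Given both histories up to time $in$, draw the next two blocks from an optimal coupling for the $i$-th summand. Couple the last, incomplete blocks conditionally independently. Condition (2.1) is inherited from the blocks, in each direction in which it is required.

(3) Use the coupling from (1), with $X\sim\beta$. Let $m\ge1$ be the order of $\kappa$ and $c>0$ its least transition probability. At every step the two letters agree with conditional probability at least $c$. Call $t$ *clean* if there is no disagreement at the times $t-m,\dots,t-1$. After a disagreement, the conditional mean waiting time for the next clean time is at most $1+mc^{-m}$. At a clean time the conditional probability of disagreement is
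$$e_t=\|\beta(\cdot|X_1^{t-1})-\kappa(\cdot|X_1^{t-1})\|.$$
So the cost is at most $(1+mc^{-m})\sum_t\mathbb Ee_t$. Pinsker's inequality, Cauchy–Schwarz and the chain rule give $\sum_t\mathbb Ee_t\le\sqrt{n\,\mathrm{KL}(\beta|\kappa^n)/2}$. ∎

By (1), every $D\in\mathscr D$ is continuous on each fixed horizon.

## 3. Forgetting the past is equivalent to approximation by Markov chains

In this section we prove Theorem 1.2. First we show that if $\mu$ forgets its past, then all nearby processes are close to one process with independent blocks.

**Lemma 3.1.** *Let $D\in\{\mathcal W,\mathcal{SCW},\mathcal{AW}\}$. Assume that $\Gamma_n^D(\mu)\to0$ and that $\nu_j\to\mu$ weakly and in entropy. For every $\varepsilon>0$ there are $n$, $\lambda\in\mathscr P(\mathcal X^n)$ and $C$ such that, for $\nu=\mu$ and for $\nu=\nu_j$ with $j$ large,*
$$\mathbb E^\nu D\big(\nu^M_{X_1^s},\lambda_M\big)\le\varepsilon M+C\qquad\text{for all }s,M\ge0.\tag{3.1}$$

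*Proof.* Choose $n$ and $\lambda=\mu^n_{x'}$ with $\int D(\mu_x^n,\lambda)\,\mu(dx)<\varepsilon n/4$. Put
$$F_m(\nu)=\mathbb E^\nu D\big(\nu^n_{X_1^m},\lambda\big),\qquad G_m(\nu)=H_\nu(X_{m+1}^{m+n}\mid X_1^m)-nh(\nu).$$
For $s\ge m$, the mutual information between $X_{s+1}^{s+n}$ and $X_1^{s-m}$ given $X_{s-m+1}^s$ is at most $G_m(\nu)$. Pinsker's inequality and Lemma 2.1(1) give
$$F_s(\nu)\le F_m(\nu)+2n^2\sqrt{G_m(\nu)/2}\qquad(s\ge m).$$

By martingale convergence, $F_m(\mu)\to\int D(\mu_x^n,\lambda)\,\mu(dx)$ and $G_m(\mu)\to0$. Fix $m$ such that the right-hand side above is less than $\varepsilon n/2$ for $\nu=\mu$. Since $F_m(\nu_j)\to F_m(\mu)$ and $G_m(\nu_j)\to G_m(\mu)$, the same is true for $\nu=\nu_j$ with $j$ large.

Apply Lemma 2.1(2) to $\nu^M_{X_1^s}$ and take expectations. Blocks with fewer than $m$ preceding letters contribute at most $m+n$. For $D=\mathcal W$ or $\mathcal{AW}$ this gives the bound $\varepsilon M/2+m+2n$. For $D=\mathcal{SCW}$ it gives that bound for each of $\mathcal{CW}$ and $\mathcal{CW}^*$, and we add the two. ∎

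For the converse we condition a good coupling on the past. If the coupling is only causal, this changes its second marginal. We repair the change by an entropy estimate.

**Lemma 3.2.** *Let $\mu$ be stationary, $\kappa$ a positive Markov chain and $D\in\mathscr D$. Then*
$$\limsup_n\frac1n\int D(\mu_x^n,\kappa^n)\,\mu(dx)\le\liminf_N\frac1ND(\mu^N,\kappa^N).$$

*Proof.* Call the right-hand side $b$. Take optimal couplings $\pi_N$ along a subsequence attaining $b$. Extend them arbitrarily to all times, and let $\pi$ be a weak limit point of the averages of their first $N$ shifts. Then $\pi$ is a stationary coupling of $\mu$ and $\kappa$ with $\pi(X_0\ne Y_0)=b$. Write $\mathcal G_t=\sigma(X_{\le t},Y_{\le t})$.

Suppose that the $\pi_N$ are causal. For $m<t<N$,
$$H_{\pi_N}(X_{t+1}\mid X_{t-m}^t,Y_{t-m}^t)\ge H_\mu(X_{t+1}\mid X_1^t)\ge h(\mu).$$
Conditional entropy is a concave and continuous function of the joint law. Hence $H_\pi(X_1\mid X_{-m}^0,Y_{-m}^0)\ge h(\mu)$ for every $m$. Letting $m\to\infty$ gives $H_\pi(X_1\mid\mathcal G_0)=H_\pi(X_1\mid X_{\le0})$, that is,
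$$\mathscr L(X_{t+1}\mid\mathcal G_t)=\mathscr L(X_{t+1}\mid X_{\le t})\quad\text{for all }t.\tag{3.2}$$
The same reasoning applies with $X$ and $Y$ exchanged.

Put $\alpha=\mathscr L(X_1^n\mid\mathcal G_0)$ and $\beta=\mathscr L(Y_1^n\mid\mathcal G_0)$. By (2.1) and (3.2), the conditional law of $(X_1^n,Y_1^n)$ given $\mathcal G_0$ is admissible for $D(\alpha,\beta)$. Thus $\mathbb ED(\alpha,\beta)\le bn$.

Next, $\mathbb E\,\mathrm{KL}(\beta|\kappa^n)$ is the mutual information between $Y_1^n$ and $\mathcal G_0$. It is at most
$$H_\pi(X_1^n,Y_1^n)-H_\pi(X_1^n,Y_1^n\mid\mathcal G_0)=H_\pi(X_1^n,Y_1^n)-nh(\pi)=o(n).$$
Lemma 2.1(3) gives $\mathbb E\,\mathcal{AW}(\beta,\kappa^n)=o(n)$. Therefore $\mathbb ED(\alpha,\kappa^n)\le bn+o(n)$.

If $D$ is $\mathcal{CW}$ or $\mathcal{AW}$, then $\alpha=\mu^n_{X_{\le0}}$ by (3.2), and we are done. If $D$ is $\mathcal W$ or $\mathcal{CW}^*$, then $D(\cdot,\kappa^n)$ is convex and $\mu^n_{X_{\le0}}=\mathbb E(\alpha\mid X_{\le0})$, so Jensen's inequality applies. ∎

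With the triangle inequality, Lemma 3.2 yields
$$\limsup_n\Gamma_n^{D}(\mu)\le2\liminf_N\tfrac1ND'(\mu^N,\kappa^N)\tag{3.3}$$
for $(D,D')=(\mathcal W,\mathcal W)$, $(\mathcal{CW},\mathcal{SCW})$ and $(\mathcal{AW},\mathcal{AW})$.

*Proof of Theorem 1.2.* (1)⇒(2). Let $\kappa_j$ be the chain of order $j$ whose $(j+1)$-letter marginal is a mixture of $\mu^{j+1}$ and the uniform law. Choose the weight of the uniform law in $(0,1/j)$ and so small that
$$|h(\kappa_j)-H_\mu(X_{j+1}\mid X_1^j)|<1/j.$$
Then $\kappa_j$ is positive, and $\kappa_j\to\mu$ weakly and in entropy.

(2)⇒(3) follows from (3.3).

(3)⇒(1). By (3.1) with $s=0$, we have $D(\nu_j^N,\mu^N)\le2\varepsilon N+2C$ for large $j$ and all $N$. For the finitely many $N\le C/\varepsilon$, use continuity on a fixed horizon. Thus $\limsup_j\overline D(\nu_j,\mu)\le4\varepsilon$. ∎

## 4. The topologies of Hellwig, Aldous and optimal stopping are equal to Ornstein's

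*Proof of Theorem 1.1(1).* All four distances dominate $\mathcal W$, which gives one implication. For the other, let $\mu$ be Bernoulli and let $\nu_j\to\mu$ weakly and in entropy. It suffices to treat $\mathcal{EW}$ and $\mathcal{OS}$.

On each fixed horizon both distances tend to zero. For $\mathcal{OS}$ this follows from Lemma 2.1(1). For $\mathcal{EW}$, use a maximal coupling and the convergence of the conditional laws given words of positive $\mu$-probability. So we only need bounds for large $N$ that are uniform in large $j$. Take $n,\lambda,C$ from Lemma 3.1 with $D=\mathcal W$, and let $\nu=\nu_j$ with $j$ large.

*Extended weak topology.* Fix an integer $J$ and put $t_i=\lfloor iN/J\rfloor$. For $t\le t_i$ let
$$M^i_t(X)=\mathcal W\big(\mathscr L(X_{t_i+1}^N\mid X_1^t),\lambda_{N-t_i}\big).$$
By convexity of $\mathcal W$, this is a submartingale in $t$ with values in $[0,N]$. Doob's $L^2$ inequality and (3.1) give, under both $\mu$ and $\nu$,
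$$\mathbb E\max_{t\le t_i}M^i_t\le2\sqrt{N(\varepsilon N+C)}.$$
For any coupling and $t_{i-1}\le t\le t_i$,
$$w_t\le\rho(X,Y)+N/J+1+M^i_t(X)+M^i_t(Y).$$
A coupling that is optimal for $\mathcal W$ therefore gives
$$\tfrac1N\mathcal{EW}(\mu^N,\nu^N)\le2\varepsilon+\frac{2C+1}N+\frac1J+4J\sqrt{\varepsilon+C/N}.$$
With $\varepsilon=J^{-4}$, this is at most $8/J$ for large $N$.

*Optimal stopping.* Let $Y\sim\lambda_N$ and $m_t=\mathbb EL_t(Y_1^t)$. Each $L_t$ depends on at most $N/n+1$ independent blocks, and changing one block changes it by at most $n$. The bounded differences inequality [11] gives
$$\mathbb E\max_t|L_t(Y_1^t)-m_t|\le\sqrt{n(N+n)\log(2N)/2}=o(N),$$
uniformly in $L$. Couple $X\sim\nu^N$ optimally with $Y$. By (3.1),
$$\big|v^L(\nu^N)-\min_tm_t\big|\le\mathbb E\max_t|L_t(X_1^t)-m_t|\le\varepsilon N+C+o(N).$$
The same holds for $\mu$. Hence $\mathcal{OS}(\mu^N,\nu^N)\le3\varepsilon N$ for large $N$. ∎

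## 5. Two processes with a hierarchy of delays

We first describe the idea. The process carries signals $a^1,a^2,\dots$ which vary more and more slowly. The signal $a^k$ is read off from noise that was displayed earlier, and $a^{k+1}$ says how much earlier.

Two copies that disagree at level $k+1$ learn their level-$k$ signals at different times. A bicausal coupling cannot match these signals, so a disagreement at a very high level descends to level $1$. A causal coupling can match them whenever the source learns its signal first. If it does not, there is an even chance that it will be first one level further down. This gives $\mu_{\rm I}$.

For $\mu_{\rm II}$ each signal has two components with opposite delays. Then neither copy is ever first for both.

We treat the two cases together. The component index $i$ ranges over $\{1\}$ in Case I and over $\{1,2\}$ in Case II.

### 5.1. Ticks and windows

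A *noise* is an i.i.d. sequence $(S_t,Z_t)$, uniform on $\{0,1\}\times\{-1,1\}$. We call $Z_t$ the *sign* at time $t$. For $c\ge1$, the time $t$ is a *$c$-tick* if $S_{t-c-1}^t=01^c0$. This has probability $p=2^{-c-2}$, and a time is a $c$-tick for at most one $c$. A tick is *inside* an interval if its whole word lies in the interval.

**Lemma 5.1.** *Fix integers $c\ge1$ and $d,\Delta\ge0$. Number the $c$-ticks consecutively, and let $(\zeta_j)_{j\in\mathbb Z}$ be independent fair signs, independent of $S$. Let*

- *$B$ be the sum of $\zeta_j$ over the ticks $j$ inside $(-(d+\Delta+1)R,-(d+\Delta)R]$,*
- *$B'$ be the sum of $\zeta_{j-\Delta\lfloor pR\rfloor}$ over the ticks $j$ inside $(-(d+1)R,-dR]$.*

*As $R\to\infty$, $B/\sqrt{pR}$ converges in law to a standard Gaussian, and $\mathbb E(B-B')^2=o(R)$.*

*Proof.* By the ergodic theorem, an interval of length $r$ contains $pr+o(r)$ ticks, with the error measured in $L^1$. At most one of them fails to be inside it. Thus $B$ and $B'$ are sums of $\zeta$ over two intervals of indices, of length $pR+o(R)$, whose endpoints differ by $o(R)$ in $L^1$. Given $S$, the mean of $(B-B')^2$ is the size of their symmetric difference. The first claim is the central limit theorem given $S$. ∎

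Put $\delta_k=2^{-k-4}$ and $M_k=2/\delta_k$. Let $q_k:\mathbb R\to\{0,\dots,M_k-1\}$ be a step function whose level sets are intervals of equal Gaussian measure. Put $Q_k=M_k$ in Case I and $Q_k=M_k^2$ in Case II. In Case II we identify pairs of values of $q_k$ with the elements of $\{0,\dots,Q_k-1\}$.

Let $\ell_k=\log_2(Q_1\cdots Q_k)$. Choose $u_k$ such that $u_k$ fair bits contain the word $01^{\ell_k}$ with probability at least $1-\delta_k$.

Now choose positive integers $c_1,R_1,c_2,R_2,\dots$ in this order, and write
$$\Lambda_k=Q_{k+1}R_k,\qquad T_k=\Lambda_k/\delta_k,\qquad \eta_k=\sum_{l\ge k}Q_{l+1}2^{-c_l}.$$
We require the following for all $k$.

**(a)** $c_{k+1}\ge c_k+2$, $\ T_{k+1}\ge2T_k$, $\ u_k\eta_k\le\delta_k$ and $T_k\eta_{k+1}\le\delta_k$.

**(b)** In Lemma 5.1 take $c=c_k+i$, $R=R_k$ and any $d,\Delta<Q_{k+1}$. Then $q_k(B/\sqrt{pR})$ takes each value with probability at most $\delta_k$. It differs from $q_k(B'/\sqrt{pR})$ with probability at most $\delta_k/(2Q_{k+1}^2)$.

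Condition (a) holds if each constant is large enough in terms of the earlier ones. Condition (b) holds for large $R_k$ by Lemma 5.1.

A $(c_k+i)$-tick is called a *$(k,i)$-tick*, or a tick of *level $k$*. Its probability is denoted $p_{k,i}$. The $Q_{k+1}$ *windows*
$$J^k_t(d)=(t-(d+1)R_k,\ t-dR_k],\qquad0\le d<Q_{k+1},$$
partition $(t-\Lambda_k,t]$. Define
$$\xi^{k,i}_t(d)=q_k\Big((p_{k,i}R_k)^{-1/2}\sum Z_u\Big),$$
where $u$ runs over the $(k,i)$-ticks inside $J^k_t(d)$. This depends only on the noise in that window.

For $b\in\{0,\dots,Q_{k+1}-1\}$ put $d_1(b)=b$ and $d_2(b)=Q_{k+1}-1-b$. The signals will solve
$$a^k_t=\big(\xi^{k,i}_t(d_i(a^{k+1}_t))\big)_i,\qquad k\ge1,\ t\in\mathbb Z.\tag{5.1}$$

Say that level $k$ *moves* at $t$ if, for some $i$ and $d$, the sets of $(k,i)$-ticks inside $J^k_t(d)$ and inside $J^k_{t-1}(d)$ differ. This event is determined by $S_{\le t}$. It requires a tick to enter or leave a window, so
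$$\mathbb P(\text{some level}\ge k\text{ moves at }t)\le\eta_k.\tag{5.2}$$

### 5.2. Delaying the signs

The following operation is used twice: to solve (5.1), and later to build the causal coupling.

For each level $l$, *mark* every time independently with probability $1/T_l$. The intervals $(s,s']$ between consecutive marks are the *epochs* of level $l$. Let $s_l(t)$ be the last mark strictly before $t$, so that $\mathbb E(t-s_l(t))=T_l$. Attach to each triple $(s,l,i)$ a sequence of *spare* fair signs. Marks, spare signs and noise are all independent. By (5.2) and (a),
$$\mathbb P\big(\text{some level}>l\text{ moves in }(s_l(t),t]\big)\le\delta_l.\tag{5.3}$$

Consider an epoch $(s,s']$ of level $l$. Number the $(l,i)$-ticks inside it by $1,2,\dots$, and let $\zeta_1,\zeta_2,\dots$ be their signs. Let $\zeta_0,\zeta_{-1},\dots$ be the spare signs attached to $(s,l,i)$. To *delay by $\Delta\ge0$* is to replace the sign at tick $j$ by $\zeta_{j-\Delta\lfloor p_{l,i}R_l\rfloor}$. This uses no information from the future.

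**Lemma 5.2.** *Let $\mathbb T$ be $\mathbb Z$ or $\{1,2,\dots\}$. Delay the levels $K,K-1,\dots,k$, in this order, in all epochs contained in $\mathbb T$. The amounts $\Delta<Q_{l+1}$ at level $l$ may depend on the epoch and on $i$. Denote the new signs by $\hat Z$ and the resulting window values by $\hat\xi$. Let $\Theta_l$ be the set of ticks of level $l$ inside the delayed epochs of that level.*

(1) *Let $\mathcal H$ be a $\sigma$-algebra which contains $S$ and the marks and is independent of the family consisting of $(Z_t)_{t\in\mathbb T}$ and the spare signs. Suppose that the amounts at level $l$ are determined by $\mathcal H$ and the old and new signs on $\mathbb T\setminus(\Theta_k\cup\dots\cup\Theta_l)$. Then $(\hat Z_t)_{t\in\mathbb T}$ are independent fair signs, independent of $\mathcal H$.*

(2) *For all $l$ and $t$ there is an event $F^l_t$ of probability at most $2\delta_l$, not depending on the amounts, outside of which the following holds. We have $t-s_l(t)\ge\Lambda_l$, and if the $(l,i)$-ticks in the epoch of $t$ are delayed by $\Delta$, then*
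$$\hat\xi^{l,i}_t(d)=\xi^{l,i}_t(d+\Delta)\qquad\text{whenever }d+\Delta<Q_{l+1}.$$

*Proof.* (1) Outside $\Theta_k\cup\dots\cup\Theta_K$ nothing changes. Condition on $\mathcal H$ and on the old and new signs on $\mathbb T\setminus(\Theta_k\cup\dots\cup\Theta_l)$. The amounts at level $l$ are then fixed. The old signs on $\Theta_l$ and the spare signs of level $l$ are still independent and fair. The new signs on $\Theta_l$ are distinct members of this family. Now use downward induction on $l$.

(2) The event $t-s_l(t)<\Lambda_l$ has probability at most $\Lambda_l/T_l=\delta_l$. Otherwise all windows $J^l_t(d)$ lie in the epoch of $t$. Given the marks, apply (b) and a union bound over all $i$, $d$ and $\Delta$. ∎

### 5.3. Solving the equation

**Lemma 5.3.** *There is a stationary process $(S_t,Z_t,(a^k_t)_k)_t$, which is a one-sided function of an i.i.d. sequence, satisfies (5.1), and has the following properties.*

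(1) *$(S,Z)$ is a noise, and its part after time $t$ is independent of $(S,Z,a)_{\le t}$.*

(2) *$a^k_t=a^k_{t-1}$ unless some level $\ge k$ moves at $t$.*

*Proof.* Let the i.i.d. sequence $U$ consist of a noise $(S,\tilde Z)$, the marks and the spare signs. Write $\tilde\xi$ for the window values of $(S,\tilde Z)$.

The $K$-th approximation is defined as follows. Put $a^l\equiv0$ for $l>K$. For $l=K,\dots,1$, delay the $(l,i)$-ticks in the epoch starting at $s$ by
$$\Delta=Q_{l+1}-1-d_i(a^{l+1}_s),$$
and then define $a^l$ by (5.1), using the new signs.

The new signs form a noise with $S$, by Lemma 5.2(1). Each $a^l_t$ is a function of this noise up to time $t$, which gives (1). Property (2) follows by downward induction. Every approximation is a one-sided function of $U$. It remains to show that each coordinate is almost surely eventually constant in $K$, since all assertions then pass to the limit.

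Fix $t$ and $m\ge2$. Put $t_1=t$ and $t_{l+1}=s_l(t_l-\Lambda_l)$. The values of $a^l$ on $[t_l,t]$, and the new signs at the ticks of level $l$ in that interval, are determined by $U$ and the values of $a^{l+1}$ on $[t_{l+1},t]$. The rule that determines them is the same for all $K\ge l$. Moreover,
$$\mathbb E(t-t_m)=\sum_{l<m}(\Lambda_l+T_l)\le4T_{m-1}.$$
By (5.2), (5.3) and Lemma 5.2(2), the following three events hold together with probability at least $1-3\delta_m-4\delta_{m-1}$:

- $F^m_t$ does not occur;
- no level $>m$ moves in $(s_m(t),t]$;
- no level $\ge m$ moves in $(t_m,t]$.

On the first two events, every approximation with $K\ge m$ has
$$a^m_t=\big(\tilde\xi^{m,i}_t(Q_{m+1}-1)\big)_i ,$$
which does not depend on $K$. On the third, $a^m$ is constant on $[t_m,t]$. Hence all approximations with $K\ge m$ have the same $a^l_t$ for $l\le m$. They also have the same sign at $t$, unless $t$ is a tick of level $\ge m$. Letting $m\to\infty$ completes the proof. ∎

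### 5.4. The observed process

Let $r_t$ be the number of consecutive ones in $S$ ending at $t$. Write $a^1_t,a^2_t,\dots$ in binary, one after the other, with $\log_2Q_k$ digits for $a^k_t$. Let $V_t$ be the $r_t$-th digit of this string, with $V_t=0$ if $r_t=0$. Define
$$X_t=(S_t,Z_t,V_t,a^1_t).$$
This takes at most $8Q_1\le2^{15}$ values. Its law is $\mu_{\rm I}$ in Case I and $\mu_{\rm II}$ in Case II. Both are one-sided functions of i.i.d. sequences, hence Bernoulli.

The component $V$ makes all signals observable.

**Lemma 5.4.** *Almost surely:*

(1) *$a^k_t$ is a function of $X_{\le t}$.*

(2) *For $t\ge1$, $a^k_t$ is a function of $X_{\le0}$, $S_1^t$ and the signs at the ticks of level $\ge k$ in $[1,t]$. In particular, $X_1^t$ is a function of $X_{\le0}$ and the noise in $[1,t]$.*

*Proof.* (1) Consider the event that $S$ shows the word $01^{\ell_m}$ in $(t-u_m,t]$ and that no level $\ge m$ moves in this interval. It is determined by $S_{\le t}$ and has probability at least $1-2\delta_m$. So it occurs for all large $m$. On this event $a^m$ is constant on the interval, and $V$ displays its digits along the run of ones. Equation (5.1) then determines $a^k_t$ for all $k\le m$.

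(2) By (5.2) there is a least $m\ge k$ such that no level $\ge m$ moves in $[1,t]$. It is determined by $S_{\le t}$. Then $a^m_t=a^m_0$, which is known from $X_{\le0}$ by (1). Apply (5.1) downwards. ∎

By Lemma 5.3(1), feeding a fresh noise into the function of part (2), starting from the past $x$, produces the conditional law of the future given $x$.

## 6. The symmetrized causal topology lies strictly in between

### 6.1. Disagreement descends through the levels

**Proposition 6.1.** *For all $n$, we have $\Gamma_n^{\mathcal{AW}}(\mu_{\rm I})\ge13/16$ and $\Gamma_n^{\mathcal{CW}}(\mu_{\rm II})\ge13/16$.*

*Proof.* Let $\mu$ be the law in question. Take independent pasts $X_{\le0}$ and $X'_{\le0}$. Given these, couple the next $n$ letters optimally: bicausally in Case I, and causally from $X$ to $X'$ in Case II. Primes indicate objects belonging to $X'$. Put $\mathcal G_u=\sigma(X_{\le u},X'_{\le u})$.

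For every $u<n$, the noise of $X$ in $(u,n]$ is independent of $\mathcal G_u$. For $u\ge0$ this follows from causality and Lemma 5.3(1). For $u<0$, use instead of causality that $X_{\le n}$ is independent of $X'_{\le0}$. In Case I the same statement holds for the noise of $X'$.

Fix $1\le t\le n$ and $k\ge1$, and put $s=t-\Lambda_k$. By (5.2) and (a), outside an event of probability $2\delta_k$ both $a^{k+1}$ and $a'^{\,k+1}$ are constant on $[s,t]$. For $b\ne b'$ let
$$E=\{a^{k+1}_s=b,\ a'^{\,k+1}_s=b'\}.$$
This belongs to $\mathcal G_s$ by Lemma 5.4(1).

In Case II there is a component $i$ with $d_i(b)<d_i(b')$. In Case I the same is true after exchanging the two copies if necessary. Let $u=t-(d_i(b)+1)R_k\ge s$. Then $E$ and $\xi'^{\,k,i}_t(d_i(b'))$ are $\mathcal G_u$-measurable, whereas $\xi^{k,i}_t(d_i(b))$ is independent of $\mathcal G_u$. By (b), these two values agree with conditional probability at most $\delta_k$ given $E$. Summing over $b\ne b'$ and using (5.1) gives
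$$\mathbb P(a^k_t=a'^{\,k}_t)\le\mathbb P(a^{k+1}_t=a'^{\,k+1}_t)+3\delta_k.\tag{6.1}$$

To start the recursion, note that $a^{k+1}_0=a^{k+1}_{-\Lambda_k}$ outside an event of probability $\delta_k$. The latter variable is independent of the noise in $(-\Lambda_k,0]$. So $a^k_0$ takes each value with probability at most $2\delta_k$. As the pasts are independent,
$$\mathbb P(a^k_t=a'^{\,k}_t)\le2\delta_k+2t\eta_k\longrightarrow0\qquad(k\to\infty).$$
Iterating (6.1), we obtain
$$\mathbb P(X_t=X'_t)\le\mathbb P(a^1_t=a'^{\,1}_t)\le3\sum_k\delta_k=\tfrac3{16}.\qquad∎$$

### 6.2. A causal coupling gets a new chance at every level

**Proposition 6.2.** $\Gamma_n^{\mathcal{CW}}(\mu_{\rm I})\to0$.

*Proof.* We omit the index $i$. Fix $k$ and put $K=2k+4$. Let $X\sim\mu_{\rm I}$ have noise $(S,Z)$, and let $X'_{\le0}$ be an independent past. Take new marks and spare signs, independent of both.

*The coupling.* For $t\ge1$ put $S'_t=S_t$. Obtain $(Z'_t)_{t\ge1}$ from $(Z_t)_{t\ge1}$ by delaying the levels $l=K,\dots,k$. In the epoch of level $l$ starting at $s\ge0$, the amount is
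$$\Delta=\big(a^{l+1}_s-a'^{\,l+1}_s\big)^+ .$$
The primed signals and $X'$ are computed from $X'_{\le0}$ and $(S',Z')$ as in Lemma 5.4(2).

This is well defined, because the signals of level $l+1$ use only signs at ticks of level $>l$. Such ticks, whether of $S$ or of $S'$, lie outside $\Theta_k\cup\dots\cup\Theta_l$. So Lemma 5.2(1) applies, with $\mathcal H$ generated by the two pasts, $S$ and the marks. It shows that $(S',Z')_{\ge1}$ is a noise independent of both pasts and of the marks.

Given the pasts $(x,x')$, we have therefore coupled the conditional laws of the future given $x$ and given $x'$. The coupling is causal, since $X'_{\le t}$ is a function of $X_{\le t}$, $X'_{\le0}$, the marks and the spare signs. Hence
$$\Gamma_n^{\mathcal{CW}}(\mu_{\rm I})\le\frac1n\sum_{t=1}^n\mathbb P(X_t\ne X'_t).\tag{6.2}$$

*The levels from $K$ down to $k$.* Fix a large $t$ and $k\le l\le K$, and write $s=s_l(t)$. Let $G_l$ be the event that $s\ge0$, that $F^l_t$ does not occur, and that no level $>l$ moves in $(s,t]$ for either copy. By (5.3) and Lemma 5.2(2), we have $\mathbb P(G_l^c)\le5\delta_l$ for large $t$.

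On $G_l$, write $b=a^{l+1}_s=a^{l+1}_t$ and $b'=a'^{\,l+1}_s=a'^{\,l+1}_t$. Lemma 5.2(2) gives
$$a^l_t=\xi^l_t(b),\qquad a'^{\,l}_t=\xi^l_t(\max(b,b')),\tag{6.3}$$
where both right-hand sides are computed from the noise of $X$. In particular the two signals agree if $b\ge b'$.

Now fix values $b<b'$ and condition on the marks, with $s\ge0$ and $t-s\ge\Lambda_l$. The variables $\xi^l_t(b)$ and $\xi^l_t(b')$ come from disjoint windows after time $s$. They are i.i.d. and independent of $(a^{l+1}_s,a'^{\,l+1}_s)$. So the first is smaller than the second with conditional probability at most $1/2$.

Put $\beta_l=\mathbb P(a^l_t<a'^{\,l}_t)$. We have shown that
$$\beta_l\le5\delta_l+\tfrac12\,\mathbb P\big(s\ge0,\ a^{l+1}_s<a'^{\,l+1}_s\big)\le\tfrac12\beta_{l+1}+8\delta_l .$$
Starting from $\beta_{K+1}\le1$, this gives
$$\beta_{k+1}\le2^{k-K}+8\sum_{l>k}\delta_l=9\delta_k.$$
Applying (6.3) at level $k$, we conclude that
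$$\mathbb P(a^k_t\ne a'^{\,k}_t)\le\beta_{k+1}+5\delta_k\le14\delta_k.$$

*The levels below $k$.* For large $t$ their windows lie in positive times. There $S'=S$, and the signs at ticks of level $<k$ are unchanged. By (5.1), $a^k_t=a'^{\,k}_t$ therefore implies $a^l_t=a'^{\,l}_t$ for all $l\le k$.

In that case $X_t=X'_t$, unless $t$ is a tick of level $\ge k$ or $r_t>\ell_k$. Each of these two events has probability at most $\delta_k$. Thus
$$\limsup_t\mathbb P(X_t\ne X'_t)\le16\delta_k.$$
Since $k$ was arbitrary, (6.2) proves the claim. ∎

### 6.3. Conclusion

*Proof of Theorem 1.1(2) and (3).* Regard both examples as processes on $\mathcal X$, which does not affect $\Gamma_n^D$. Proposition 6.2 gives $\Gamma_n^{\mathcal{SCW}}(\mu_{\rm I})\to0$, so Theorem 1.2 yields the first assertion of (2). Both lower bounds follow from Proposition 6.1 and (3.3), since $13/32>1/3$.

Finally, the positive Markov chains from the proof of Theorem 1.2 converge to $\mu_{\rm II}$ in $\bar d$ but not in $\overline{\mathcal{SCW}}$. The corresponding chains for $\mu_{\rm I}$ converge in $\overline{\mathcal{SCW}}$ but not in $\overline{\mathcal{AW}}$. So both inclusions are strict. ∎

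*Proof of Corollary 1.3.* By Theorem 1.1 it suffices to verify the duality formula
$$\mathcal{CW}(\alpha,\beta)=\sup_C\big(v^C(\alpha)-v^C(\beta)\big).$$
Composing a causal coupling with an optimal strategy for $\beta$ gives a randomized adapted strategy for $\alpha$, as in [1]. Randomization does not lower the value, so the supremum is at most $\mathcal{CW}(\alpha,\beta)$.

Conversely, the causal couplings with first marginal $\alpha$ and free second marginal are the randomized adapted strategies with actions in $\mathcal X$. Linear programming duality for the constraint $Y\sim\beta$ gives
$$\mathcal{CW}(\alpha,\beta)=\sup_\psi\Big(v^{C_\psi}(\alpha)+\int\psi\,d\beta\Big),\qquad C_\psi(x,y)=\rho(x,y)-\psi(y).$$
The strategy $y=x$ shows that $v^{C_\psi}(\beta)\le-\int\psi\,d\beta$. ∎

**Remark 6.3.** The proof of Proposition 6.1 applies to every bicausal coupling started from independent pasts, at every time $t\ge1$. So the filtration of $\mu_{\rm I}$ is not I-cosy, and by [6, Theorem 2] it is not standard. Vershik's obstruction can thus be present in a one-sided function of an i.i.d. sequence even when causal simulation, in either direction, does not detect it.

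## References

[1] B. Acciaio, J. Backhoff-Veraguas, A. Zalashko. Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. *Stochastic Process. Appl.* 130 (2020).

[2] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, M. Eder. All adapted topologies are equal. *Probab. Theory Related Fields* 178 (2020). arXiv:1905.00368.

[3] J. Backhoff-Veraguas, M. Beiglböck, Y. Lin, A. Zalashko. Causal transport in discrete time and applications. *SIAM J. Optim.* 27 (2017).

[4] D. Bartl, M. Beiglböck, G. Pammer, S. Schrott, X. Zhang. The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135.

[5] S. Ben Daniel. Causal distance: comparing randomized computations that must be matched in time. arXiv:2612.12703.

[6] M. Émery, W. Schachermayer. On Vershik's standardness criterion and Tsirelson's notion of cosiness. *Séminaire de Probabilités XXXV*, Lecture Notes in Math. 1755 (2001).

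[7] C. Hoffman, D. Rudolph. Uniform endomorphisms which are isomorphic to a Bernoulli shift. *Ann. of Math.* 156 (2002).

[8] C. Hoffman, D. Rudolph. A dyadic endomorphism which is Bernoulli but not standard. *Israel J. Math.* 130 (2002).

[9] R. Lassalle. Causal transference plans and their Monge–Kantorovich problems. arXiv:1303.6925.

[10] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24 (1996).

[11] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, Cambridge Univ. Press (1989).

[12] K. O'Connor, K. McGoff, A. Nobel. Optimal transport for stationary Markov chains via policy iteration. *J. Mach. Learn. Res.* 23 (2022).

[13] D. Ornstein. *Ergodic Theory, Randomness, and Dynamical Systems.* Yale Univ. Press (1974).

[14] D. Ornstein, B. Weiss. Finitely determined implies very weak Bernoulli. *Israel J. Math.* 17 (1974).

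[15] G. Pammer. A note on the adapted weak topology in discrete time. arXiv:2205.00989.

[16] P. Shields. *The Ergodic Theory of Discrete Sample Paths.* Amer. Math. Soc. (1996).

[17] A. Vershik. Theory of decreasing sequences of measurable partitions. *Algebra i Analiz* 6 (1994).
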